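# On the Fisher distance between Ising ferromagnets and their critical point

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic distance of the Fisher metric has been proposed as an intrinsic measure of how far an inferred spin model is from criticality. We determine its order, up to a factor $\log N$, for homogeneous Ising ferromagnets with fixed parameters on a cube of $N$ sites in $\mathbb Z^d$, $d\ge2$. The connecting curve may vary every field and every nearest-neighbour coupling, without bound. Two distinct ferromagnets are at distance $N^{1/(d+1)}$ if at least one lies off the transition line $h=0$, $J\ge J_c$. They are at distance $N^{1/(d+2)}$ if both lie on it, where for $d\ge3$ we exclude the endpoint $J_c$. Homogeneous curves give $N^{1/2}$ in every case. In the plane the classification is complete: the critical point is at distance $N^{1/4+o(1)}$ from each zero-field ordered model, and $N^{1/3+o(1)}$ from every other ferromagnet.

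## 1 Introduction

Spin models fitted to large datasets often have parameters close to a phase transition, and part of this effect can be produced by the inference itself [4, 13]. To assess such a finding one must decide what "close" means. A difference of couplings is a poor answer, since it changes with the parametrization. Mastromatteo [12, Chapter 5] proposed the geodesic distance of the Fisher metric, which counts the error bars separating the inferred model from the critical one. He evaluated it in the two-parameter family of fully connected ferromagnets.

This distance does depend on the family in which the geodesic is sought. Inverse problems are usually posed with one field per site and one coupling per edge, and a curve between two homogeneous models can use all of them. How much shorter can it become? We answer this question for lattice ferromagnets, and find that the exponent of the distance detects the phase transition.

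The closest earlier work comes from thermodynamics, where the same length controls dissipation under slow driving [5]. Rolandi, Abiuso and Perarnau-Llobet [18] freeze $N$ independent spins along a curve of bounded length on a star, and of length $O(N^{1/d})$ on a $d$-dimensional pyramid. We borrow their idea of freezing a layer of spins by reversing an already frozen region. Our main construction makes many disconnected regions reverse together, using the long-range order of the model. Our lower bounds show that it is optimal up to a logarithm, and that its exponent cannot be reached off the transition line. The curvature of the family with free lattice couplings is studied in [20]. We know of no published determination of the order of its distances between interacting models.

Section 2 defines the distance and states the result. Section 3 constructs short curves, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

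## 2 Metric structure of the lattice model

In this section we introduce the model and its distance, and classify pairs of ferromagnets. We write $|\cdot|$ for the maximum norm of a vector and $\Lambda_n(x)=\{y:|y-x|\le n\}$. Positive constants $c,C$ may depend on $d$ and on the two ferromagnets, but not on $N$, which is assumed large.

### 2.1 Statistical model and distance

**Definition 2.1.** Let $V=\{1,\dots,L\}^d$ and $N=L^d$, and let $E$ be the set of nearest-neighbour pairs of $V$. A *model* is a distribution on $\{-1,1\}^V$ of the form
$$p_g(s)\propto\exp\Big(\sum_{i\in V}h_is_i+\sum_{ij\in E}J_{ij}s_is_j\Big)=e^{g\cdot\phi(s)},$$
with arbitrary real parameters. The *ferromagnet* $p_{h,J}$ has $h_i=h$ and $J_{ij}=J>0$. The *transition line* is $\mathcal T=\{(0,J):J\ge J_c\}$, where $J_c$ is the critical coupling of $\mathbb Z^d$.

**Definition 2.2.** The *score* of a piecewise smooth curve of models $p_t$ is $f=\partial_t\log p_t=\dot g\cdot(\phi-\langle\phi\rangle)$. The *length* of the curve is $\ell=\int\|f\|\,dt$, where $\|f\|^2=\langle f^2\rangle$ is averaged under $p_t$. The *distance* $D(p,q)$ is the infimum of the lengths of the curves from $p$ to $q$.

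Since $\|f\|^2=\dot g^T\hat\chi\dot g$, with $\hat\chi$ the generalized susceptibility, this is the distance of [12]. With $T$ samples and accuracy $\epsilon$, the number of error bars is $D\sqrt{T/2\epsilon}$.

We will use two elementary bounds. The Cauchy–Schwarz inequality along a straight segment gives
$$D(p_g,p_{g'})^2\le(g'-g)\cdot(\langle\phi\rangle_{g'}-\langle\phi\rangle_g).\tag{1}$$
For $Q\subseteq V$, let $H_Q(p,q)$ be the Euclidean distance between the square roots of the marginals $p^Q$ and $q^Q$. It increases with $Q$. The score of a marginal is the conditional average of $f$, so
$$|\partial_tH_Q(p,p_t)|\le\tfrac12\|\langle f\mid s_Q\rangle\|\le\tfrac12\|f\|.\tag{2}$$

We freely use the Griffiths and FKG inequalities [8]. We also use the Edwards–Sokal coupling, planar duality, and the monotonicity of random-cluster measures in couplings and boundary conditions [9]. For a zero-field model $p$ with nonnegative couplings, $\mathbb P_p$ denotes its random-cluster measure, with edge parameters $1-e^{-2J_e}$.

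### 2.2 Statement of the result

Restricted curves all give the same exponent.

**Proposition 2.1.** *Fix two distinct ferromagnets. The least length of a curve joining them through homogeneous models lies between $c\sqrt N$ and $C\sqrt N$. The lower bound also holds for heterogeneous curves whose parameters obey a fixed bound, with $c$ depending on that bound.*

The proof is in Section 4.1. Without these restrictions, two smaller exponents appear.

**Theorem 2.1.** *Let $d\ge2$, fix $(h,J)\ne(h',J')$ with $J,J'>0$, and write $D=D(p_{h,J},p_{h',J'})$.*

*(i) If at least one of the two points lies outside $\mathcal T$, then*
$$c\,\frac{N^{1/(d+1)}}{\log N}\le D\le C\,N^{1/(d+1)}.$$

*(ii) If both lie in $\mathcal T$, and either $d=2$ or $J,J'>J_c$, then*
$$c\,N^{1/(d+2)}\le D\le C\,N^{1/(d+2)}\log N.$$

**Corollary 2.1.** *For $d=2$ and fixed $(h,J)\ne(0,J_c)$ with $J>0$,*
$$\lim_{N\to\infty}\frac{\log D(p_{h,J},p_{0,J_c})}{\log N}=\begin{cases}1/4&\text{if }h=0\text{ and }J>J_c,\\[2pt]1/3&\text{otherwise.}\end{cases}$$

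**Remark 2.1.** The only pairs not covered consist of the critical point and a zero-field ordered model in $d\ge3$. For them our proofs give $cN^{1/(d+2)}\le D\le CN^{1/(d+1)}$.

## 3 Short curves

In this section we prove the upper bounds. We join each ferromagnet to the point masses $p_+$ and $p_-$ on the two constant configurations, and use the triangle inequality. Large couplings are handled by working in the metric completion of the space of models.

### 3.1 Conditioned models

**Definition 3.1.** A *penalty* is a nonnegative function $U(s)$ that is a linear combination of $1$ and the operators $\phi$, and that vanishes somewhere. Its zero set $F$ is called a *face*.

The following facts are proved in Appendix A.1.

**Proposition 3.1.** *Let $p$ be a model and $U$ a penalty with face $F$.*

*(a) As $t\to\infty$, the models proportional to $pe^{-tU}$ converge in the completion. The limit depends only on the distribution $p(\cdot\mid F)$, and we identify the two.*

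*(b) If $W$ is a penalty and $F'=F\cap\{W=0\}$ is nonempty, then*
$$D\big(p(\cdot\mid F),p(\cdot\mid F')\big)\le\int_0^\infty\sqrt{\operatorname{Var}_uW}\,du,$$
*where the variance is taken under the distribution proportional to $p\,\mathbf 1_Fe^{-uW}$.*

*(c) If $p$ has nonnegative fields and couplings, then $D\big(p,p(\cdot\mid s_A=+)\big)\le2\sqrt{|A|}$ for every $A\subseteq V$.*

### 3.2 Growth of frozen regions

A connected frozen region can acquire a whole layer at bounded cost, as in [18]. The next result, proved in Appendix A.2, shows that any number of regions can share this cost, provided that the model itself keeps them aligned.

**Proposition 3.2.** *Let $p$ have nonnegative couplings. Let $A$ be a union of disjoint connected sets $A_1,\dots,A_k$, with every site within graph distance $r$ of $A$. Assume one of the following.*

*(a) $k=1$ and the fields are nonnegative.*

*(b) The fields vanish and, with $\mathbb P_p$-probability at least $1-1/(9k^2)$, the open edges together with the edges inside the sets $A_a$ connect all of $A$.*

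*Then $D(p,p_\pm)\le2\sqrt{|A|}+6(r+1)$.*

### 3.3 Applications

For an integer $R=o(L)$, consider the grid
$$X=\{R,2R,\dots,(\lfloor L/R\rfloor-1)R\}^d.$$
It has at most $N/R^d$ points, each at distance at least $R-1$ from the boundary of $V$. Every site is within distance $2R$ of $X$, hence within graph distance $2dR$.

**An arbitrary ferromagnet.** By spin reversal we may assume $h\ge0$. Let $A$ be the union of the segments joining adjacent grid points. It is connected, and $|A|\le CN/R^{d-1}$. With $R=\lceil N^{1/(d+1)}\rceil$, Proposition 3.2(a) gives $D(p_{h,J},p_\pm)\le CN^{1/(d+1)}$. This proves the upper bound in Theorem 2.1(i).

**The ordered phase for $d\ge3$.** We use [7, Lemma 3.1], which rests on [3, 17]. For $J>J_c$, large $n$ and $n\le M\le e^n$, any two cubes of radius $n$ in $\Lambda_M$ are joined by an open path with probability at least $1-e^{-cn^{d-1}}$, under the free random-cluster measure on $\Lambda_M$.

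Take $n=\lceil\log N\rceil$, and let the sets $A_a$ be the cubes $\Lambda_n(x)$, $x\in X$. They lie in a common cube of odd side contained in $V$. Monotonicity and a union bound verify hypothesis (b), so
$$D(p_{0,J},p_+)\le C\sqrt{Nn^d/R^d}+CR.$$
The choice $R=\lceil(Nn^d)^{1/(d+2)}\rceil$ proves the upper bound in Theorem 2.1(ii) for $d\ge3$.

**The plane, including the critical point.** At $J_c$ there is no long-range order to align the regions. We create it by strengthening the couplings in inverse proportion to the distance from the grid. Profiles of this shape are known as marginal extended defects of the planar Ising model [10]. Here they are useful because each length scale costs only a power of $\log N$ per grid point.

Set $R=\lceil N^{1/4}\log N\rceil$ and $n_0=\lceil\log^2N\rceil$. For an edge $e$, let $\rho_e$ be the larger of $n_0$ and the distance from its midpoint to $X$. Let $\tilde p$ be the zero-field model with couplings
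$$J_e=J_c+\Delta_e,\qquad \Delta_e=\frac{30\log N}{\rho_e}.\tag{3}$$

**Proposition 3.3.** *Let $d=2$.*

*(a) With $\mathbb P_{\tilde p}$-probability at least $1-2N^{-4}$, an open path joins $\Lambda_{n_0}(x)$ to $\Lambda_{n_0}(x')$ for all adjacent $x,x'\in X$.*

*(b) $D(p_{0,J_c},\tilde p)\le CN^{1/4}\log N$.*

The proof is in Appendix A.3. By part (a) and Proposition 3.2(b),
$$D(\tilde p,p_+)\le Cn_0\sqrt N/R+CR\le CN^{1/4}\log N.$$
Part (b) transfers this bound to the critical point. For fixed $J>J_c$ and large $N$, the couplings (3) are all smaller than $J$. Hence part (a) holds for $p_{0,J}$ itself, and the same bound follows. This completes the upper bounds.

## 4 Lower bounds

In this section we describe two obstructions to short curves. The first applies to every ferromagnet: a change of parameters spreads at bounded speed unless it is paid for locally. The second applies off the transition line, where unchanged regions screen the changed ones from each other.

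Fix a curve $p_t$ of length $\ell$ from $p=p_{h,J}$ to $p_{h',J'}$, and set
$$\delta=\min\{1,\max(|h-h'|,|J-J'|)\}.$$

### 4.1 Local cost of a curve

For an integer $R\ge1$, place $k=\lfloor L/(2R+1)\rfloor^d$ disjoint cubes $\Lambda_R(x)$ in $V$. Write $B_x=\Lambda_{R-1}(x)$ and $O=V\setminus\bigcup_xB_x$. Let $\psi_x$ collect the terms of $\dot g\cdot\phi$ that involve a spin of $B_x$, and define
$$f_0=\langle f\mid s_O\rangle,\qquad f_x=\psi_x-\langle\psi_x\mid s_O\rangle.$$
The blocks $B_x$ are not adjacent, so they are independent given $s_O$. Consequently
$$f=f_0+\sum_xf_x,\qquad\|f\|^2=\|f_0\|^2+\sum_x\|f_x\|^2,\qquad\sum_x\|f_x\|\le\sqrt k\,\|f\|.\tag{4}$$

Let $\theta_i=(h_i,(J_{ij})_{j\sim i})$ be the parameters attached to site $i$, and let $\bar\imath$ consist of $i$ and its neighbours.

**Proposition 4.1.** *For every $b$ there is $C_0=C_0(b,d)$ with the following properties. Suppose that a model $q$ has $|\theta_j|\le b$ for all $j\in\bar\imath$.*

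*(a) Every model $q'$ satisfies $\min\{1,|\theta_i-\theta_i'|\}\le C_0H_{\bar\imath}(q,q')$.*

*(b) If the curve passes through $q$ and $i\in B_x$, then $|\dot\theta_i|\le C_0\|f_x\|$ at that time.*

*Proof.* Under $q$, each configuration of $\bar\imath$ has probability at least some $c_0(b,d)>0$. In every model,
$$h_i+\sum_jJ_{ij}s_j=\frac12\log\frac{p^{\bar\imath}(+,s)}{p^{\bar\imath}(-,s)}.$$
Thus $\theta_i$ is a Lipschitz function of the marginal wherever its entries exceed $c_0/2$. If the marginal of $q'$ fails this condition, then $H_{\bar\imath}(q,q')\ge c_0/4$. This gives (a). For (b), condition on all spins except $s_i$:
$$\|f_x\|^2\ge\Big\langle\big(\dot h_i+\textstyle\sum_j\dot J_{ij}s_j\big)^2\operatorname{Var}(s_i\mid s_{V\setminus i})\Big\rangle\ge c(b,d)\,|\dot\theta_i|^2.\qquad\square$$

*Proof of Proposition 2.1.* The upper bound follows from (1). For the lower bound take $R=1$, so that $B_x=\{x\}$ and $k\ge cN$. Along a bounded curve each $\theta_x$ changes by at least $\delta$. Proposition 4.1(b) and (4) then give $k\delta\le C_0\sqrt k\,\ell$. For a homogeneous curve, apply this argument up to the first time at which its parameters have changed by $\delta$. $\square$

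From now on we take $b=|h|+J+1$.

**Proposition 4.2.** *Any two fixed distinct ferromagnets are at distance at least $cN^{1/(d+2)}$.*

*Proof.* By (4), some block has $\int\|f_x\|\,dt\le\ell/\sqrt k$. Suppose that $C_0\ell/\sqrt k<\delta/2$.

For $0\le j<R$, let $\tau_j$ be the first time at which $|\theta_i(t)-\theta_i(0)|=\delta$ for some $i\in\Lambda_j(x)$. Let $j\ge1$. Up to time $\tau_j$, Proposition 4.1(b) applies at every $i\in\Lambda_{j-1}(x)$, so each of these $\theta_i$ has moved by less than $\delta/2$. Hence $\tau_{j-1}>\tau_j$, and one of them moves by more than $\delta/2$ between these two times.

Apply Proposition 4.1(a) with $q=p_{\tau_j}$. Together with (2), it shows that this part of the curve has length at least $\delta/C_0$. There are $R-1$ disjoint parts of this kind. In all cases, therefore,
$$\ell\ge\frac{\delta}{C_0}\min\Big\{R-1,\frac{\sqrt k}2\Big\}.$$
Take $R=\lceil N^{1/(d+2)}\rceil$, for which $k\ge cR^2$. $\square$

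### 4.2 Screening off the transition line

The stronger bound requires a decay of boundary influence that survives heterogeneous perturbations. For homogeneous planar models, decay off $\mathcal T$ is classical [19]. The version we need is proved in Appendix B.1.

**Proposition 4.3.** *Let $J>0$ and $(h,J)\notin\mathcal T$. There are $\varepsilon_0\in(0,\min\{1,J\})$ and $c,C>0$ with the following property. If the fields and couplings attached to the sites of $\Lambda_n(0)$ are within $\varepsilon_0$ of $h$ and $J$, then*
$$\langle s_0\rangle^+_{\Lambda_n}-\langle s_0\rangle^-_{\Lambda_n}\le Ce^{-cn}.$$
*The superscript gives the value of all spins outside the cube.*

A shell of thickness $C\log N$ whose marginal has hardly changed therefore screens its inside from its outside. Shells are then altered at nearly independent costs, which leads to the last bound of Theorem 2.1 (Appendix B.2).

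**Proposition 4.4.** *If $J>0$ and $(h,J)\notin\mathcal T$, every other fixed ferromagnet is at distance at least $c(N/\log^dN)^{1/(d+1)}$ from $p_{h,J}$.*

## 5 Conclusion

For lattice ferromagnets, a count of error bars made within the homogeneous family exceeds the count in the full nearest-neighbour family by a power of $N$. Theorem 2.1 identifies this power, except in the case of Remark 2.1. The resulting distance distinguishes the phases. In the plane, a zero-field model with fixed $J$ far above $J_c$ is eventually much closer to the critical point than one with fixed $J$ just below $J_c$. By Proposition 2.1, this effect requires curves whose parameters grow with $N$.

We leave open the logarithmic factors, and the distance from the critical point to the ordered phase for $d\ge3$.

## Appendix A. Short curves

### A.1 Conditioned models

We prove Proposition 3.1. In parts (a) and (b) the size $N$ is fixed, and the constants may depend on anything except $t$ and $u$.

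*Proof.* (a) Under $pe^{-tU}$, the complement of $F$ has probability $O(e^{-ct})$. Since $U$ vanishes on $F$, the speed is $O(e^{-ct/2})$, and the limit exists.

Suppose that $(p,U)$ and $(p',U')$ give the same conditional distribution, and hence the same face. Along the segment from $pe^{-tU}$ to $p'e^{-tU'}$, the complement of $F$ again has probability $O(e^{-ct})$. Up to centring, the score is $\log(p'/p)-t(U'-U)$. This is constant on $F$ and $O(t)$ elsewhere, so the length of the segment tends to zero.

(b) The penalty $U+W$ has face $F'$. Consider the curve $pe^{-tU-uW}$, $0\le u\le t$. Its endpoints converge to the two conditioned models. The normalization is at least $p(F')$, so the complement of $F$ has probability $O(e^{-ct})$ uniformly in $u$. The length is therefore at most $\int_0^t\sqrt{\operatorname{Var}_uW}\,du+O(te^{-ct/2})$.

(c) Expand the marginal in monomials, as in [12, Chapter 4]:
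$$p^A(s_A)=2^{-|A|}\sum_{\Gamma\subseteq A}\Big\langle\prod_{i\in\Gamma}s_i\Big\rangle\prod_{i\in\Gamma}s_i.$$
Griffiths' inequality gives $p^A(s_A)\le p^A(+)$. Let $W$ count the minus spins in $A$, and set
$$G(u)=\log\sum_{s_A}\frac{p^A(s_A)}{p^A(+)}\,e^{-uW(s_A)}.$$
Then $0\le G(u)\le|A|\log(1+e^{-u})\le|A|e^{-u}$. Also $-G'(0)\le|A|$ and $G''=\operatorname{Var}_uW$. The Cauchy–Schwarz inequality and two integrations by parts give
$$\Big(\int_0^\infty\!\sqrt{G''}\Big)^2\le2\int_0^\infty\! e^{u/2}G''=-2G'(0)+G(0)+\frac12\int_0^\infty\! e^{u/2}G\le4|A|.$$
Now apply (b) with $U=0$. $\square$

### A.2 Growth of frozen regions

We prove Proposition 3.2.

*Proof.* Let $A_1,\dots,A_k$ be the given sets, or any disjoint connected supersets of them. Let $A$ be their union, and let $A'$ consist of $A$ and its neighbours. Assign to each $i\in A'\setminus A$ a neighbour $\nu(i)\in A$. Let $A_a'$ consist of $A_a$ and the sites assigned to it. The sets $A_a'$ are again disjoint and connected. We claim that
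$$D\big(p(\cdot\mid s_A=\pm),\,p(\cdot\mid s_{A'}=\mp)\big)\le6.\tag{5}$$
This suffices. After Proposition 3.1(c), $r$ applications of (5) reach one of $p_\pm$, and one more reaches the other. We treat the upper signs, the other case being its mirror image.

*The face.* Consider the penalty
$$U=\sum_a\sum_{\substack{ij\in E\\ i,j\in A_a}}\mathbf 1[s_i\ne s_j]+\sum_{i\in A'\setminus A}\mathbf 1[s_{\nu(i)}=-]\,\mathbf 1[s_i=+].$$
Its face $F$ is a disjoint union of events $F_S$, indexed by $S\subseteq[k]=\{1,\dots,k\}$. On $F_S$, the set $A_a'$ is minus for $a\in S$, and $A_a$ is plus for $a\notin S$.

*Balancing the weights.* We find $\lambda_a>0$ such that the numbers $w_S=p(F_S)/\prod_{a\in S}\lambda_a$ satisfy
$$w_{[k]}=w_\emptyset,\qquad\sum_{S\ne\emptyset,[k]}w_S\le\frac{w_\emptyset}{4k^2}.\tag{6}$$
Under hypothesis (a), take $\lambda_1=p(F_{\{1\}})/p(F_\emptyset)$.

Under hypothesis (b), let $E_S$ be the event that $A_a$ is minus for $a\in S$ and plus for $a\notin S$. Let $M_a$ be the event that $A_a'$ is minus, and put
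$$\lambda_a=p(M_a\mid E_{[k]}\cap M_1\cap\dots\cap M_{a-1}).$$
The probability of a decreasing event grows when pinned plus spins are changed to minus, and when further spins are pinned to minus. The chain rule therefore gives
$$p(F_S)=p(E_S)\prod_{a\in S}p\Big(M_a\,\Big|\,E_S\cap\bigcap_{a'\in S,\,a'<a}M_{a'}\Big)\le p(E_S)\prod_{a\in S}\lambda_a,$$
with equality for $S=\emptyset$ and $S=[k]$. Spin reversal gives $p(E_{[k]})=p(E_\emptyset)$, which is the first part of (6).

Now condition $p$ on each $A_a$ having constant spin. This amounts to infinite couplings inside these sets. In the resulting random-cluster measure their internal edges are open, and the configuration dominates $\mathbb P_p$. So the conditional probability $\varepsilon$ that the sets do not all agree is at most $1/(9k^2)$. Hence
$$\sum_{S\ne\emptyset,[k]}\frac{w_S}{w_\emptyset}\le\sum_{S\ne\emptyset,[k]}\frac{p(E_S)}{p(E_\emptyset)}=\frac{2\varepsilon}{1-\varepsilon}\le\frac1{4k^2}.$$

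*The reversal.* Choose $x_a\in A_a$, and let $q\propto p\prod_a\lambda_a^{-\mathbf 1[s_{x_a}=-]}$. This is a model with $q(F_S)\propto w_S$. Its conditional distributions on $F_\emptyset$ and $F_{[k]}$ are the two endpoints of (5).

The penalty $W=\sum_a\mathbf 1[s_{x_a}=-]$ equals $|S|$ on $F_S$. By (6), under the distribution proportional to $q\,\mathbf 1_Fe^{-uW}$,
$$\operatorname{Var}_uW\le\langle W^2\rangle_u\le k^2e^{-ku}+\tfrac14e^{-u}.$$
Proposition 3.1(b) gives $D(q(\cdot\mid F),q(\cdot\mid F_\emptyset))\le2+1=3$. The penalty $k-W$ gives the same bound for $F_{[k]}$, and (5) follows. $\square$

### A.3 The planar critical point

We prove Proposition 3.3. Write $K^*$ for the coupling dual to $K$, defined by $e^{-2K^*}=\tanh K$. We use two facts from the exact solution [14, 15].

- For $K<J_c$, the inverse correlation length along an axis is $2(K^*-K)$. By Griffiths' inequalities and reflection symmetry, $\langle s_0s_y\rangle\le e^{-2(K^*-K)|y|}$ on $\mathbb Z^2$ and on its subgraphs.
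- The nearest-neighbour correlation $u(K)$ on $\mathbb Z^2$ satisfies $|u(K)-u(J_c)|\le C|K-J_c|\log(1/|K-J_c|)$ near $J_c$.

In every zero-field model with nonnegative couplings,
$$\mathbb P(ij\text{ is open})=\tfrac12(1-e^{-2J_{ij}})(1+\langle s_is_j\rangle).\tag{7}$$
Thus the density $\omega(K)$ of open edges on $\mathbb Z^2$ obeys the same continuity bound as $u(K)$. Duality gives $\omega(K^*)=1-\omega(K)$.

*Proof.* Let $\alpha_n(K)$ be the probability that $0$ is connected to the boundary of $\Lambda_n$ under the wired measure. It equals the correlation between $s_0$ and the boundary, merged into one spin. The Simon–Lieb inequality [11] bounds it by $\sum_{|y|=n-1}\langle s_0s_y\rangle$, computed in $\Lambda_{n-1}$ with free boundary. Hence, for $K<J_c$,
$$\alpha_n(K)\le8n\,e^{-2(K^*-K)(n-1)}.$$
For an edge $e$ put $n=\lfloor\rho_e/4\rfloor$, so that $n-1\ge\rho_e/5$. By (3),
$$\alpha_n(K)\le N^{-5}\quad\text{if }K\le J_c-\Delta_e/2\ \text{ or }\ K^*\ge J_c+\Delta_e/2.\tag{8}$$
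Moreover, every edge $e'$ within distance $n+2$ of $e$ has $\Delta_e/2\le\Delta_{e'}\le2\Delta_e$.

(a) Suppose that the squares around adjacent $x,x'$ are not joined. Then a cycle of open dual edges separates them, possibly passing through the outer face. It crosses the segment from $x$ to $x'$ at an edge $e$ contained in neither square. Both centres are at distance at least $\rho_e$ from $e$, and $\rho_e\le R/2$.

Let $z$ be an endpoint of the edge dual to $e$. The dual square $\Lambda_n(z)$ lies inside $V$ and contains neither centre, so the cycle must leave it. In this square the dual couplings are at most $(J_c+\Delta_e/2)^*$. By monotonicity and (8), the probability that $z$ is connected to its boundary is at most $N^{-5}$. A union bound over at most $2N$ edges proves (a).

(b) Write $p_c=p_{0,J_c}$, and $s_e=s_is_j$ for $e=ij$. By (1),
$$D(p_c,\tilde p)^2\le\sum_e\Delta_e\big(\langle s_e\rangle_{\tilde p}-\langle s_e\rangle_{p_c}\big).\tag{9}$$

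First consider the edges within distance $n+3$ of the boundary of $V$. Since $\rho_e\le2R$, there are at most $CLR$ of them. The grid is at distance at least $R-1$ from the boundary, so they have $\rho_e\ge R/2$. They contribute at most $CL\log N$ to (9).

For any other edge $e=ij$ we use the following comparison. If a random-cluster measure has all couplings in $\Lambda_n(i)$ at least $K$, then
$$\mathbb P(e\text{ is open})\ge\omega(K)-\alpha_n(K).\tag{10}$$
To see this, let $a_0$ and $a_1$ be the probabilities that $e$ is open under the free and wired measures on $\Lambda_n(i)$ at coupling $K$. The left side of (10) is at least $a_0$, and $a_1\ge\omega(K)$. Given the boundary cluster, the wired measure is free on the remaining sites. Hence $a_1\le a_0+\alpha_n(K)$.

Put $K_\pm=J_c\pm2\Delta_e$. Apply (10) to $\mathbb P_{p_c}$ with $K=K_-$, and to the dual of $\mathbb P_{\tilde p}$ with $K=K_+^*$. Using (8) and $1/N\le\Delta_e\le30/\log N$, we obtain
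$$\mathbb P_{\tilde p}(e\text{ is open})-\mathbb P_{p_c}(e\text{ is open})\le\omega(K_+)-\omega(K_-)+2N^{-5}\le C\Delta_e\log N.$$
By (7) and $J_e\ge J_c$, the difference of correlations in (9) is also at most $C\Delta_e\log N$. Finally, $\sum_e\rho_e^{-2}\le C|X|\log N$, so
$$D(p_c,\tilde p)^2\le CL\log N+C\frac N{R^2}\log^4N\le C\sqrt N\log^2N.\qquad\square$$

## Appendix B. Screening

### B.1 Decay of the boundary influence

We prove Proposition 4.3.

*Proof for $h=0$.* Take $\varepsilon_0<\min\{1,J,J_c-J\}$. Ding, Song and Sun [6, Theorem 1.1] show that, for nonnegative couplings and arbitrary fields, $\langle s_0\rangle^+-\langle s_0\rangle^-$ is largest when all fields vanish. By Griffiths' inequality it is then at most twice the zero-field plus magnetization at coupling $J+\varepsilon_0<J_c$. This decays exponentially in $n$ [2].

*Proof for $h\ne0$.* Assume $h>0$ and take $\varepsilon_0=\min\{1,h,J\}/2$. The fields are at least $h_0=h/2$, and the couplings lie in $[0,2J]$.

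Consider the Edwards–Sokal measure with minus boundary: given the spins, each edge with equal endpoints is open with probability $1-e^{-2J_e}$. Let $Y_0$ be the exterior boundary. Let $Y_t$ be the set of sites whose shortest open path to $Y_0$ has length $t$. All these sites are minus.

Condition on $Y_1,\dots,Y_t$. This concerns only edges meeting $Y_0,\dots,Y_{t-1}$, and those leading to unexplored sites are closed. The unexplored system therefore has minus boundary on $Y_t$ and free boundary elsewhere. Let $Z^-$ be its partition function, and $Z^+$ the one with plus spins on $Y_t$. At most $2d|Y_t|$ edges are affected, so $Z^+/Z^-\le e^{8dJ|Y_t|}$.

Reversing the spins of $\mathcal C=\bigcup_{j>t}Y_j$ is a bijection between the spin-and-edge configurations of the two systems. It multiplies the weight by $\exp(2\sum_{i\in\mathcal C}h_i)$. Hence
$$\mathbb E\big[e^{2h_0|\mathcal C|}\,\big|\,Y_1,\dots,Y_t\big]\le e^{8dJ|Y_t|}.$$
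Set $T_t=\mathbb E\sum_{j\ge t}|Y_j|$ and $\kappa=4dJ/h_0$. Jensen's inequality gives $T_{t+1}\le\kappa(T_t-T_{t+1})$, so
$$T_t\le(2n+3)^d\Big(\frac\kappa{1+\kappa}\Big)^t.$$
With probability at least $1-Ce^{-cn}$, the boundary cluster thus avoids $\Lambda'=\Lambda_{\lfloor n/2\rfloor}$. Given this cluster, its complement has free boundary. Griffiths' inequality yields
$$\langle s_0\rangle^-_{\Lambda_n}\ge\langle s_0\rangle^{\rm free}_{\Lambda'}-Ce^{-cn}.$$

We also have $\langle s_0\rangle^+_{\Lambda_n}\le\langle s_0\rangle^+_{\Lambda'}$. Passing from free to plus boundary on $\Lambda'$ raises the field at each boundary site by at most $4dJ$. By interpolation in these fields, it remains to show that
$$\langle s_0s_y\rangle-\langle s_0\rangle\langle s_y\rangle\le(\cosh h_0)^{-|y|}$$
whenever the couplings are nonnegative and the fields are at least $h_0$.

This is a known random-current estimate (see [16]), and we recall the argument. By the switching lemma [1], the covariance equals $\langle s_0s_y\rangle$ times the probability that $0$ is not connected to the ghost vertex in the sum of two independent currents with sources $\{0,y\}$ and $\emptyset$. Condition on the parities of the first current, and choose a path of odd edges from $0$ to $y$. For the event to occur, this path must avoid the ghost, and the ghost edges of its sites must carry no current. There are at least $|y|$ such edges. They are conditionally independent, and each vanishes with probability at most $1/\cosh h_0$. $\square$

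### B.2 The lower bound off the transition line

We prove Proposition 4.4, using the notation of Section 4.1.

*Proof.* Choose $n=\lceil C_1\log N\rceil$ so that the bound of Proposition 4.3 is at most $1/(4N)$. Let $R=m(2n+3)$, with $m$ to be fixed. Divide each block $B_x$ into $m$ *shells*, each consisting of $2n+3$ consecutive spheres $\{y:|y-x|=j\}$.

Put $\eta=\min\{\varepsilon_0,\delta\}/C_0$. Call a shell $Q$ *intact* at time $t$ if $H_Q(p,p_t)<\eta$. By Proposition 4.1(a), the parameters attached to the $2n+1$ interior spheres of an intact shell are within $\varepsilon_0$ of their initial values. By the same proposition, no shell is intact at the end of the curve.

*Step 1: an intact shell halves correlations.* Let $a$, $\sigma$ and $b$ be the configurations on its inner, middle and outer spheres. Let $\pi(a,b)$ be the law of the first and last, and $\mu_{ab}$ the conditional law of $\sigma$.

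For each site $y$ of the middle sphere, $\Lambda_n(y)$ lies in the interior of the shell. Couple each $\mu_{ab}$ monotonically with the law under plus boundary. Proposition 4.3 and a union bound show that any two of the $\mu_{ab}$ are within $1/4$ in total variation.

The middle sphere separates the other two, so
$$\pi(a,b)\pi(a',b')\,\mu_{ab}(\sigma)\mu_{a'b'}(\sigma)=\pi(a,b')\pi(a',b)\,\mu_{ab'}(\sigma)\mu_{a'b}(\sigma).$$
Take square roots and sum over $\sigma$. Both sums of the form $\sum_\sigma\sqrt{\mu\mu'}$ lie in $[3/4,1]$, whence
$$\pi(a,b)\pi(a',b')\ge\tfrac12\,\pi(a,b')\pi(a',b).$$
Summing over $a',b'$ gives $\pi(a,b)\ge\frac12\pi(a)\pi(b)$. So $\pi$ is an equal mixture of the product of its marginals and another law with the same marginals. Any function of $a$ and any function of $b$ therefore have correlation at most $1/2$.

By the Markov property, conditioning a centred function of the spins outside the shell on those inside reduces its norm by a factor at least $2$. These factors multiply across successive intact shells. No assumption has been made on the parameters elsewhere.

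*Step 2: the total speed of the intact shells.* Fix a time and a block $B_x$. List its intact shells $Q_1,Q_2,\dots$ from the outside inwards. For $x'\ne x$, the term $f_{x'}$ has zero conditional average given the spins of $O\cup B_x$. Hence
$$\langle f\mid s_{Q_j}\rangle=\langle f_0\mid s_{Q_j}\rangle+u_j,\qquad u_j=\langle f_x\mid s_{Q_j}\rangle.$$
By Step 1, $\|\langle f_0\mid s_{Q_j}\rangle\|\le2^{1-j}\|f\|$. Likewise $|\langle u_iu_j\rangle|\le2^{1-|i-j|}\|u_i\|\|u_j\|$ for $i\ne j$, so $\|\sum_ju_j\|^2\le5\sum_j\|u_j\|^2$. Since
$$\sum_j\|u_j\|^2=\Big\langle f_x\sum_ju_j\Big\rangle\le\|f_x\|\,\Big\|\sum_ju_j\Big\|,$$
we obtain $\sum_j\|u_j\|^2\le5\|f_x\|^2$, and therefore $\sum_j\|u_j\|\le\sqrt{5m}\,\|f_x\|$. Summing over the blocks and using (4),
$$\sum_{Q\text{ intact}}\|\langle f\mid s_Q\rangle\|\le\big(2k+\sqrt{5km}\big)\|f\|.\tag{11}$$

*Step 3: integration.* The function $\sum_Q\min\{\eta,H_Q(p,p_t)\}$ goes from $0$ to $km\eta$ along the curve. At almost every time, only intact shells contribute to its derivative. Thus (2) and (11) give
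$$km\eta\le\tfrac12\big(2k+\sqrt{5km}\big)\,\ell,\qquad\text{so that}\qquad\ell\ge\frac\eta3\min\{k,m\}.$$
Take $m=\lceil(N/n^d)^{1/(d+1)}\rceil$. Then $R=o(L)$ and $k\ge cN/R^d\ge cm$, which proves the proposition. $\square$
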